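# Nonparametric Prediction Without Experts: Which Local Averages Are Universal for Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. data the partitioning, kernel and nearest neighbor estimates are all universally consistent. We ask which of them, used without any combination of experts, remain so for stationary ergodic time series. The partitioning estimate does, for squared loss (under a second moment), $0-1$ loss and log utility (under a logarithmic moment), if memory and resolution grow, change slowly and produce $o(n)$ distinct patterns. With the classical bandwidth conditions and slow tuning, a continuous, compactly supported radial kernel works for processes of known finite order, while a kernel with a jump can fail. For deterministic, slowly changing parameters in the usual ranges, these kernels fail once the memory grows, and the nearest neighbor estimate fails even with fixed memory. Under corresponding conditions, a rule that matches the past coordinate by coordinate is universal exactly when its matching relation is eventually transitive.

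## 1 Introduction

Stone [20] proved that simple local averages are consistent for every distribution of i.i.d. data (for kernels see Devroye, Wagner [7], Spiegelman, Sacks [19]). The standard **universal prediction rules** for stationary ergodic time series are of a different kind. They run infinitely many local averages, one for each memory length and resolution, and weigh them by past performance (Györfi, Lugosi [9], Györfi, Lugosi, Udina [10], Györfi, Ottucsák [12], Biau et al. [4]). Györfi and Schäfer [13] review the three classical estimates, pose the problem of choosing memory and resolution, and solve it by such a combination. This leaves open whether the classical estimates themselves work.

There is reason for doubt. Under ergodic sampling the partitioning estimate of a regression function can be inconsistent (Györfi, Morvai, Yakowitz [11]), and so can any other estimate (Nobel [18]). Positive results have used regularity, such as a Lipschitz condition (Yakowitz et al. [21]). However, the counterexamples evaluate the estimate at an independent point, while a predictor is evaluated at the next point of the same path.

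Some rules without experts are known. Algoet [2] and Morvai, Weiss [16] use special schemes built on recurrence times. The latter needs only a second moment, where [4, 12] need a fourth. Morvai, Yakowitz and Algoet [17] obtain weak consistency by averaging a prescribed number of matches. For finite alphabets, slowly growing memory is known to suffice (Feder, Merhav, Gutman [8], Morvai, Weiss [15]), and the bounded case of our Theorem 1(a) is close to those arguments.

The purpose of this paper is to decide the question for all three estimates. We assume no mixing, no densities and no continuity of the regression function. Under the conditions on the parameters stated in the theorems, the outcome is as follows.

| Estimate | Fixed memory, processes of that order | Growing memory, all processes |
|---|---|---|
| Partitioning | universal (Theorem 1) | universal (Theorem 1) |
| Continuous kernel | universal (Theorem 2) | fails (Theorem 4) |
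| Kernel with a jump | can fail (Theorem 2) | fails (Theorem 4) |
| Nearest neighbor | fails (Theorem 4) | fails (Theorem 4) |

Theorem 5 identifies the property that sets partitions apart, namely transitivity. Theorems 3 and 6 carry the positive results over to pattern recognition and portfolio selection. The positive results allow data dependent parameters; the negative ones concern deterministic parameters.

## 2 Local Averaging for Squared Error

Let $\{(X_t,Y_t)\}_{-\infty}^\infty$ be stationary and ergodic, with $X_t\in\mathcal R^d$, $Y_t\in\mathcal R$ and $\mathbf E Y_0^2<\infty$. The prediction $g_t$ of $Y_t$ is a function of $(X_1^t,Y_1^{t-1})$. Put

$$L_n(g)=\frac1n\sum_{t=1}^n(g_t-Y_t)^2,\qquad \mathcal F_t=\sigma(X_{-\infty}^t,Y_{-\infty}^{t-1}),\qquad m_t=\mathbf E\{Y_t|\mathcal F_t\},$$

and $L^*=\mathbf E(Y_0-m_0)^2$. The rule is **consistent** if $L_n(g)\to L^*$ a.s., and **consistent in the mean** if $\mathbf E(g_n-m_n)^2\to0$. By the ergodic theorem and the Cauchy–Schwarz inequality, consistency follows from

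$$\frac1n\sum_{t=1}^n(g_t-m_t)^2\to0\quad\text{a.s.}\tag{2.1}$$

If $g_t$ and $Y_t$ are bounded, the strong law for martingale differences shows that $L_n(g)$ minus the average in (2.1) tends to $L^*$ a.s. In that case consistency is equivalent to (2.1).

The **window** of memory $k\ge0$ is $U_t=U_t^k=(X_{t-k}^t,Y_{t-k}^{t-1})$. We write $D$ for its dimension. The process has **order** $k$ if $m_t$ is a function of $U_t^k$. A local average is

$$g_t=\frac{\sum_{k<i<t}K_{ti}Y_i}{\sum_{k<i<t}K_{ti}},\qquad 0/0=0,$$

where all windows are formed with the current memory $k=k_t$.

For the **partitioning estimate** we are given finite Borel partitions of the spaces of $X_t$ and of $Y_t$, indexed by $\ell$. For each bounded set, the largest diameter of a cell meeting it is assumed to tend to zero as $\ell\to\infty$. The partitions need not be nested. The **pattern** of a window is the list of the cells of its entries. We put $K_{ti}=1$ if $U_i$ and $U_t$ have the same pattern at level $\ell_t$, and $K_{ti}=0$ otherwise. This is the single expert $h^{(k_t,\ell_t)}$ of [13]. Let $M_t$ be the number of possible patterns, and $N_t$ the number of distinct patterns among the $U_i$, $k_t<i\le t$.

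For the **kernel estimate**, $K_{ti}=\phi(\|U_t-U_i\|/h_t)$ with the Euclidean norm. Throughout, the **profile** $\phi$ is nonincreasing, positive on $[0,1)$ and zero on $(1,\infty)$, with $\phi(0)=\phi(0+)=1$.

The **nearest neighbor estimate** puts all its weight on the $\kappa_t$ windows closest to $U_t$.

The parameters may depend on the data available at time $t$. We call the tuning **slow** if the number of distinct values taken by $k_t$, $\ell_t$ and $\lfloor\log_2h_t\rfloor$ for $n<t\le2n$ is bounded in $n$. Examples are $h_t=t^{-\alpha}$, and any parameter that is chosen anew only at powers of two, say by cross-validation.

**Theorem 1** *For the partitioning estimate the following hold.*

*(a) It is consistent if, almost surely, the tuning is slow, $k_t\to\infty$, $\ell_t\to\infty$, $\ell_t\le t$ and $k_t+N_t=o(t)$.*

*(b) It is consistent in the mean if the tuning is deterministic and*

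$$k_n\to\infty,\qquad \ell_n\to\infty,\qquad M_n/n\to0.\tag{2.2}$$

*(c) Let level $\ell$ divide $[0,1)$ into $2^\ell$ equal intervals in each coordinate, and let the tuning be deterministic, nondecreasing and slow. Then the estimate is consistent for all stationary ergodic processes in $[0,1)^{d+1}$ if and only if (2.2) holds.*

*For processes of order $k$, parts (a) and (b) also hold with $k_t=k$.*

For example, if level $\ell$ has at most $c^\ell$ cells, then $k_t=\ell_t=\lceil(\log t)^{1/3}\rceil$ works for every process with a second moment.

**Theorem 2** *Consider the kernel estimate with fixed memory $k$.*

*(a) Let $\phi$ be continuous, let the process have order $k$, and let $h_t\to0$, $th_t^D\to\infty$ a.s. The estimate is consistent if the tuning is a.s. slow. It is consistent in the mean if the tuning is deterministic.*

*(b) Let $\phi$ be discontinuous, $k=0$ and $d=1$. Let $h_t\to0$ be deterministic and constant on each interval $(2^j,2^{j+1}]$. Then there is a bounded stationary ergodic process of order $0$ with $\limsup_n L_n(g)>L^*$ a.s.*

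The positive statements use only the following property of the weights.

**Definition 1** *Let the space of windows be divided into countably many Borel cells $A$, each with a Borel neighborhood $A^*\supset A$. Weights $K_{ti}=K_t(U_i)$ are* **regular** *for this cell system, with constants $\beta\in(0,1]$, $C$ and $J(\cdot)$, if:*

*(i) $\beta I_A\le K_t\le I_{A^*}$ whenever $U_t\in A$;*

*(ii) every point lies in at most $C$ of the neighborhoods;*

*(iii) for each $\eta>0$ and each cell $A$ there are $J(\eta)$ nonrandom functions $\psi:A^*\to[0,1]$ such that, whenever $U_t\in A$, the function $K_t$ is uniformly within $\eta$ of one of them on $A^*$.*

Partitioning weights with fixed $(k,\ell)$ are regular with $A^*=A$ and $\beta=C=J=1$. For kernel weights with $h_t\in[h,2h]$, take cubes of diameter $h/2$ as cells and their closed $2h$-neighborhoods as the $A^*$. Then $\beta=\phi(1/2)$, and $C$ depends only on $D$. If $\phi$ is continuous, (iii) follows from uniform continuity, and by scaling $J$ does not depend on $h$.

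Fix a horizon $n$, a time $t_0$, and starting points $k<s_t\le t_0$. For a real sequence $z$ define

$$(Tz)_t=\frac{\sum_{s_t\le i<t}K_{ti}z_i}{\sum_{s_t\le i<t}K_{ti}},\qquad t_0\le t\le n.$$

Sums over $t$ below run over this range. If $t$ is the $j$th visit to its cell in this range, then by (i)

$$\sum_{s_t\le i<t}K_{ti}\ge\beta(j-1).\tag{2.3}$$

Let $N$ be the number of cells visited by the $U_i$, $k<i\le n$.

The first tool replaces Stone's condition on the weights. It holds for every individual sequence. Related covering arguments appear in [7] and [15].

**Lemma 1** *For regular weights, $\sum_t(Tz)_t^2\le(16C/\beta)\sum_{i=1}^nz_i^2$.*

**Proof.** Put $F(A)=\sum_{k<i\le n}|z_i|I_{\{U_i\in A^*\}}$. At the $j$th visit to $A$ we have $|(Tz)_t|\le2F(A)/(\beta j)$. For $j\ge2$ this follows from (2.3). For $j=1$ it holds because $(Tz)_t$ is zero or an average of terms counted in $F(A)$. Hence, by (ii),

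$$\#\{t:|(Tz)_t|>\lambda\}\le\frac{2C}{\beta\lambda}\sum_i|z_i|.$$

The entries with $|z_i|\le\lambda/2$ contribute at most $\lambda/2$ to an average. Applying the last bound to the remaining entries gives

$$\#\{t:|(Tz)_t|>\lambda\}\le\frac{4C}{\beta\lambda}\sum_i|z_i|I_{\{|z_i|>\lambda/2\}}.$$

Multiply by $2\lambda$ and integrate over $\lambda>0$. □

The second tool controls the noise. The weights at time $t$ depend on $U_t$, and $U_t$ may depend on the very noise being averaged. This is where (iii) is needed.

**Lemma 2** *Let $e_i$ be $\mathcal F_{i+1}$-measurable, with $|e_i|\le1$ and $\mathbf E\{e_i|\mathcal F_i\}=0$. For each $\epsilon>0$ there are $\delta,c>0$ and $n_0$, depending only on $\epsilon,\beta,C,J(\cdot)$, with the following property. For $n\ge n_0$ and a given cell system, outside an event of probability at most $e^{-cn}$,*

$$N\le\delta n\quad\text{implies}\quad\sum_t(Te)_t^2\le\epsilon n,$$

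*simultaneously for all starting points and all weights that are regular with the given functions $\psi$.*

**Proof.** Fix $\eta>0$ and $J=J(\eta)$. For a cell $A$ let

$$R(A)=\max_\psi\max_{t\le n+1}\Big|\sum_{k<i<t,\ U_i\in A^*}\psi(U_i)e_i\Big|.$$

A *plan* consists of $q\le\delta n$ pairs $(i,a)\in\{1,\dots,n\}\times\{1,\dots,C\}$. Each pair carries a sign, an index in $\{1,\dots,J\}$ and a positive integer $\nu$. The integers $\nu$ sum to at most $Cn$.

At time $i$ the pair $(i,a)$ selects the $a$th cell $A$, in a fixed enumeration, whose neighborhood contains $U_i$. It does so only if that cell exists and $A^*$ has not been visited before. Its value is the signed sum of $\psi(U_{i'})e_{i'}$ over the first $\nu$ visits $i'\le n$ to $A^*$, where $\psi$ is the function with the given index.

The total value of a plan has the form $\sum_ia_ie_i$, with $a_i$ being $\mathcal F_i$-measurable and $|a_i|\le C$. By Azuma's inequality it exceeds $\eta n$ with probability at most $\exp(-\eta^2n/(2C^2))$. The number of plans is at most

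$$\sum_{q\le\delta n}\binom{Cn}{q}^2(2J)^q\le\exp\frac{\eta^2n}{4C^2}$$

if $\delta$ is small and $n$ is large. So outside an exponentially unlikely event no plan has value above $\eta n$. If $N\le\delta n$, the sum of $R(A)$ over the visited cells is the value of a plan, and is therefore at most $\eta n$.

Let $\nu(A)$ be the total number of visits to $A^*$. For $U_t\in A$, the numerator of $(Te)_t$ is at most $\Gamma(A)=2R(A)+\eta\nu(A)$ in absolute value, by (iii). The sum of $\Gamma(A)$ over the visited cells is at most $(2+C)\eta n$. At the $j$th visit, $j\ge2$, (2.3) gives

$$|(Te)_t|\le\min\{1,\,2\Gamma(A)/(\beta j)\}.$$

Since $\sum_{j\ge1}\min(1,x/j)^2\le2x$, we obtain

$$\sum_t(Te)_t^2\le N+4(2+C)\eta n/\beta .$$

Choose $\eta$ and then $\delta$ small. □

For use in Sections 3 and 4 we prove the positive statements in a slightly wider form.

**Lemma 3** *Let $Y_t$ be vector valued, and let $Z_t=f(Y_t)$ be real with a finite second moment. Let $g_t$ be the local average of the $Z_i$ and put $m_t=\mathbf E\{Z_t|\mathcal F_t\}$. Then (2.1) holds under the conditions for consistency in Theorem 1(a) or 2(a). Moreover, $\mathbf E(g_n-m_n)^2\to0$ under the conditions for consistency in the mean in Theorem 1(b) or 2(a).*

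**Proof.** Fix $\eta>0$. By martingale convergence there are $r$ and a continuous, compactly supported function $\chi$ such that $\chi_t=\chi(U_t^r)$ satisfies $\mathbf E(m_0-\chi_0)^2\le\eta$. For a process of order $k$ we take $r=k$. Put

$$Z_t'=Z_tI_{\{|Z_t|\le B\}},\qquad e_t=Z_t'-\mathbf E\{Z_t'|\mathcal F_t\},\qquad e_t'=Z_t-m_t-e_t,$$

where $B$ is so large that $\mathbf E(e_0')^2\le\eta$.

Call a cell system *fine* if its memory is at least $r$ and $\chi$ oscillates by at most $\sqrt\eta$ on each $A^*$. With memory at least $r$, all large $\ell$ and all small $h$ give fine systems. In a fine system $|(T\chi)_t-\chi_t|\le\sqrt\eta$, except possibly at the first visit to each cell. Now

$$TZ-m=(T\chi-\chi)+(\chi-m)+T(m-\chi)+Te'+Te,$$

so Lemma 1 gives

$$\frac15\sum_t((TZ)_t-m_t)^2\le\eta n+N\sup\chi^2+\Big(1+\frac{16C}\beta\Big)\sum_{i=1}^n\big[(m_i-\chi_i)^2+(e_i')^2\big]+\sum_t(Te)_t^2.\tag{2.4}$$

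In the kernel case, $nh^D\to\infty$ implies $N=o(n)$, both a.s. and in expectation. Indeed, $O(h^{-D})$ cubes meet a fixed ball, and the limiting frequency of windows outside a large ball is arbitrarily small.

*Almost sure convergence.* Take $s_t=t_0=k+1$. Apply Lemma 2 to $e/(2B)$ and to all systems with $k,\ell\le n$, or with $h=2^{-j}$, $0\le j\le n$. There are only polynomially many of them. By the Borel–Cantelli lemma, the ergodic theorem and (2.4), there is $\delta>0$ such that a.s., for all large $n$, every fine system among these with $N\le\delta n$ satisfies

$$\sum_{k<t\le n}((TZ)_t-m_t)^2\le C'\eta n.\tag{2.5}$$

Here $C'$ depends only on $\beta$ and $C$.

By slowness, a bounded number of systems are used during $(n,2n]$. Apply (2.5) to each of them, taking as horizon the last time in $(n,2n]$ at which it is used. For the kernel, replace $h_t$ by $h$ at the times when $h_t\notin[h,2h]$. Since $\eta$ is arbitrary, $\sum_{n<t\le2n}(g_t-m_t)^2=o(n)$ a.s. This implies (2.1).

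*Convergence in the mean.* Use the parameters of time $n$, the horizon $2n$, $t_0=n$ and $s_t=\min\{t-n+k+1,n\}$. By stationarity, $(TZ)_t-m_t$ has the law of $g_n-m_n$ for each of the $n-k$ times $n\le t<2n-k$. We have $k=o(n)$ and $\mathbf EN=o(n)$. Since $|Te|\le2B$, Lemma 2 gives $\mathbf E\sum_t(Te)_t^2=o(n)$. Taking expectations in (2.4) shows that $\limsup_n\mathbf E(g_n-m_n)^2$ is at most a constant multiple of $\eta$. □

**Proof of Theorem 1.** Lemma 3 gives (a), (b), the final assertion and the sufficiency in (c). It remains to prove the necessity in (c).

Suppose that $M_n\ge cn$ for infinitely many $n$, and let the data be i.i.d. uniform, so that $m_t=1/2$. Two windows, overlapping or not, have the same pattern with probability $1/M_t$, as one sees by revealing the entries in time order. For such an $n$ and $n<t\le2n$, there are therefore at most $q=\lceil4/c\rceil$ matches with probability at least $1/2$.

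Fix $(k,\ell)$. Given that a new pattern appears at time $i$, the responses at its successive appearances are i.i.d. uniform. The mean of the first $j$ of them has density at most $j$, so it lies within $\eta$ of $1/2$ with probability at most $2\eta j$. Each pattern and each $j$ account for at most one time $t$. Hence the expected number of $t\le2n$ having between $1$ and $q$ matches and error less than $\eta$ is at most $4\eta q^2n$.

Only boundedly many pairs $(k,\ell)$ are used in $(n,2n]$, and a time without matches has error $1/2$. So for a small fixed $\eta$, the expected number of $t\in(n,2n]$ with error at least $\eta$ is at least $n/4$. By bounded convergence (2.1) fails. Thus $M_n=o(n)$ is necessary, and in particular $k_n=o(n)$.

Next let $X_t=0$, and let $Y_t$ be the stationary two-valued process that repeats $Y_{t-r}$ with probability $3/4$. If $k_n$ is bounded, take $r>\sup k_n$ and the values $0$ and $1/2$. If $\ell_n$ is bounded, take $r=1$ and two values in the same cell of the final partition. In both cases $g_t\to\mathbf EY_0$ a.s., while $|m_t-\mathbf EY_0|$ is a positive constant. □

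Our counterexamples are built on the **odometer**: $\omega$ is uniformly distributed on the inverse limit of the groups $\mathbb Z/p\mathbb Z$, and time acts by $\omega\mapsto\omega+1$. This system is ergodic, and so is its product with a sequence of i.i.d. coin tosses. A measurable function $\xi$ on such a system is called an **observable**; its shifts form a stationary ergodic process. Functions of $\omega\bmod p$ give $p$-periodic sequences with a uniformly random phase, and they are dense in $L_1$ of the odometer.

**Lemma 4** *Let $\mathcal M$ be a complete metric space of observables, $F_n$ a function of the first $n$ observations, and $c>0$. Suppose that, for every $j$, the union over $n\ge j$ of the interiors of the sets*

$$\{\xi\in\mathcal M:\mathbf P\{F_n\ge c\}>1-1/j\}$$

*is dense. Then $\limsup_nF_n\ge c$ a.s. for all $\xi$ in a dense $G_\delta$ set.*

**Proof.** Intersect the unions over $j$ and use Baire's theorem. On the intersection, $\mathbf P\{F_n\ge c\text{ infinitely often}\}\ge\limsup_n\mathbf P\{F_n\ge c\}=1$. □

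For the $L_1$ metric, $\xi$ is an interior point if, with probability greater than $1-1/j$, the inequality $F_n\ge c$ holds throughout a neighborhood of the observed string. We call such an inequality **stable**.

**Proof of Theorem 2.** Part (a) is contained in Lemma 3. For (b) we let the side information perform a binary search, as in the threshold example of online learning (Littlestone [14]).

There is $\rho>0$ with $\gamma=\phi(\rho-)-\phi(\rho+)>0$. Let the $Y_t\in\{0,1\}$ be fair coin tosses, independent of $\omega$. Let $\mathcal M$ consist of the $[0,1]$-valued functions $X_0$ of $(\omega,Y_{-\infty}^{-1})$, with the $L_1$ metric. Every member gives $m_t=1/2$. Put $F_n=\frac1n\sum_{t\le n}(g_t-1/2)^2$.

Start from a $(0,1)$-valued function $X_0$ of $(\omega\bmod p,Y_{-r}^{-1})$. Such functions are dense, and each takes finitely many values. Let $n$ be a large power of two, let $h$ be the bandwidth on $(n,2n]$, and take an integer $Q\ge2n/\epsilon$. Define $s(t)\in\{1,\dots,Q\}$ by $s(t)\equiv\omega+t\pmod Q$, and put

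$$\sigma_t=I_{\{(\omega+t)\bmod2p\,\ge\,p\}},\qquad \theta_t=-\zeta\sum_{a=1}^{s(t)-1}3^{-a}\big(2Y_{t-s(t)+a}-1\big),$$

$$X_t'=X_t+\rho h\sigma_t+\theta_t,$$

where $0<\zeta\ll h$. For large $n$ this observable belongs to $\mathcal M$ and is arbitrarily close to $X$.

With probability at least $1-\epsilon$, the times $1,\dots,2n$ lie in one period of $s(\cdot)$. Then, for $i<t$, the difference $\theta_t-\theta_i$ is negative if $Y_i=1$ and positive if $Y_i=0$.

Let $n<t\le2n$ and $\sigma_t=1$. Since $h$ is small, only the times $i$ with $X_i=X_t$ receive weight. As $\zeta/h\to0$, their weights tend to

- $1$, if $\sigma_i=1$;
- $\phi(\rho-)$, if $\sigma_i=0$ and $Y_i=1$;
- $\phi(\rho+)$, if $\sigma_i=0$ and $Y_i=0$.

The pair $(\sigma_i,Y_i)$ is uniform and independent of $X_i$. By the ergodic theorem, with probability tending to one, its four values have nearly equal frequencies among these $i$, for all $t\in(n,2n]$. So $g_t-1/2$ is close to

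$$\frac{\gamma}{2\,(2+\phi(\rho-)+\phi(\rho+))}\ge\frac\gamma8 .$$

For $\sigma_t=0$ the same holds with the opposite sign. Thus $F_{2n}\ge\gamma^2/200$ with probability arbitrarily close to one. The inequality is stable, because none of the distances equals $\rho h$. Lemma 4 and the remark after (2.1) finish the proof. □

## 3 Local Averaging for $0-1$ Loss: Pattern Recognition

Now let $Y_t$ take finitely many values, and put $p_t(y)=\mathbf P\{Y_t=y|\mathcal F_t\}$. The optimal limiting frequency of errors is $R^*=\mathbf E\{1-\max_yp_0(y)\}$. The **weighted vote** chooses a label $y$ that maximizes $\sum_iK_{ti}I_{\{Y_i=y\}}$. In this section, order $k$ means that $p_t$ is a function of $U_t^k$.

**Theorem 3** *Under the conditions for consistency in Theorem 1(a) or 2(a), the frequency of errors of the weighted vote tends to $R^*$ a.s.*

**Proof.** Let $\hat p_t(y)$ be the local average of the $I_{\{Y_i=y\}}$. The conditional error probability of the vote exceeds $1-\max_yp_t(y)$ by at most $\sum_y|\hat p_t(y)-p_t(y)|$. The Cesàro means of this sum vanish by Lemma 3. Apply the strong law for bounded martingale differences and the ergodic theorem. □

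The remaining estimates fail even without noise. From now on in this section, $d=1$ and $(X_t,Y_t)\in[0,1]\times\{0,1\}$.

**Theorem 4** *Let the tuning be deterministic and slow. Consider either*

*(a) the nearest neighbor estimate with $(k_t+1)\kappa_t=o(t)$, with any tie-breaking and any probability weights on the $\kappa_t$ neighbors, or*

*(b) the kernel estimate with any profile, $k_t\to\infty$, $k_t=o(t)$ and $h_t\to0$.*

*Then there is a stationary ergodic process with $Y_t=m(X_t)$ for a measurable $m$, and hence $L^*=R^*=0$, on which both $L_n(g)$ and the frequency of errors of the vote have a positive upper limit a.s.*

Part (a) includes fixed memory with Stone's conditions $\kappa_t\to\infty$, $\kappa_t/t\to0$.

To see what distinguishes partitions, let $\sim_j$ be reflexive, symmetric Borel relations on $[0,1]$. For $2^j<t\le2^{j+1}$ the **matching rule** with memory $k_j$ puts $K_{ti}=1$ if

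$$X_{i-s}\sim_jX_{t-s}\quad(0\le s\le k_j)\qquad\text{and}\qquad Y_{i-k_j}^{i-1}=Y_{t-k_j}^{t-1},$$

and $K_{ti}=0$ otherwise. Partitions and moving windows in the maximum norm are both examples.

**Theorem 5** *Assume that $\sup\{|x-x'|:x\sim_jx'\}\to0$, that $[0,1]$ is covered by $q_j$ sets of pairwise $\sim_j$-related points, and that*

$$k_j\to\infty,\qquad(2q_j)^{k_j+1}=o(2^j).$$

*For either loss, the matching rule is consistent for all stationary ergodic processes in $[0,1]\times\{0,1\}$ if and only if $\sim_j$ is transitive for all large $j$.*

The proofs plant rare, wrongly labeled windows that are closer to typical windows than these are to one another. Geometric approach to a point is a known way to mislead nearest neighbors on nonstationary sequences (Blanchard [5], Dasgupta, So [6]). The failure of kernels with growing memory is related to their failure in function spaces (Abraham, Biau, Cadre [1]). Here the construction has to fit overlapping windows of one stationary process.

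**Proof of Theorems 4 and 5.** The classes of a transitive $\sim_j$ form a partition with at most $q_j$ cells. So the sufficiency in Theorem 5 follows from Theorems 1(a) and 3.

For the three negative statements we apply Lemma 4 on the odometer. Let $F_n$ be the fraction of $t\le n$ with $|g_t-Y_t|\ge0.9$. Both normalized losses are at least $0.81F_n$.

For Theorem 4, let $\mathcal M$ consist of all observables in $[0,1]\times\{0,1\}$, with the $L_1$ metric. Those with $Y_0=m(X_0)$ form a $G_\delta$ set, namely the set where the infimum of $\mathbf E|Y_0-\chi(X_0)|$ over Lipschitz functions $\chi$ vanishes. This set is dense, since it contains the periodic observables with distinct $x$-values in a period. It therefore meets the set given by Lemma 4.

For Theorem 5, let $\mathcal M$ be the closure of the periodic observables in the complete metric $\mathbf P\{\xi\ne\xi'\}$. The sets in Lemma 4 are then open. Every member has $L^*=R^*=0$, because $\inf_{p\ge1}\mathbf P\{Y_0\ne Y_{-p}\}=0$.

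Fix $\epsilon>0$ and a periodic *base* $(x_s,y_s)$ with period $p$. Let $n$ be large. By slowness there is a set $\mathcal I\subset(n,2n]$ with $|\mathcal I|\ge c_0n$ on which $k_t$ has a constant value $k$ and, for the kernel, $h\le h_t\le1.01h$. The constant $c_0>0$ depends only on the tuning. For Theorem 5 take $n=2^j$ with $\sim_j$ not transitive, and $\mathcal I=(n,2n]$.

We construct an observable within $O(\epsilon)$ of the base such that, with probability $1-O(\epsilon)$,

$$|g_t-Y_t|\ge0.9\quad\text{for at least half of the }t\in\mathcal I.\tag{3.1}$$

For Theorem 4, (3.1) will be stable. Lemma 4 then applies with $c=c_0/4$.

*The decoys.* Choose a *marker* $x^\#$, a value not taken by the $x_s$. A *decoy of phase* $a$ is the string of $k+2$ pairs

$$(x^\#,0),\ (x_{a-k},y_{a-k}),\ \dots,\ (x_{a-1},y_{a-1}),\ (x_a,1-y_a).$$

Its last position has the base window of phase $a$, and the wrong label. Put $\kappa=\max_{t\in\mathcal I}\kappa_t$ for the nearest neighbor estimate, and $\kappa=1$ otherwise. Cut time into rounds of length

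$$\Lambda=2p\kappa(k+2)\lceil1/\epsilon\rceil=o(n).$$

Overwrite the beginning of each round with $\kappa$ decoys of each of the $p$ phases, followed by one more marker.

Every window now either contains a marker, or ends a decoy, or is *clean*, meaning that it contains no overwritten position. The clean windows have frequency at least $1-\epsilon$.

We shall perturb the $x$-values that were not overwritten. The perturbation has period $Q$, a multiple of $\Lambda$ with $Q\ge2n/\epsilon$, and each period starts with a round. With probability at least $1-\epsilon$ the times $1,\dots,2n$ lie in one period, and we assume this below. Each $t\in\mathcal I$ is preceded by at least $\kappa n/(2\Lambda)\ge\kappa$ complete decoys of each phase.

For Theorem 4 we may assume that $x_1,\dots,x_p$ are distinct points of $(0,1)$, and we take $x^\#=0$. Let $\eta$ be the least gap between the numbers $0,1,x_1,\dots,x_p$. Each perturbation will be at most $\min\{\epsilon,\eta/4\}$. A clean window is then at distance at least $\eta/2$ from all windows that contain a marker or have a different phase.

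*Nearest neighbors.* Add $\theta3^{-s}$ at position $s$ of the period, where $\theta=\min\{\epsilon,\eta/4\}$. A clean window at position $s$ equals the base window of its phase plus $3^{-s}v$. Here $v\ne0$ is a fixed vector, and $3^{-s}\|v\|\le\theta$.

The distance from this window to the decoys of its phase is $3^{-s}\|v\|$. Its distance to an earlier clean window of the same phase is at least $2\cdot3^{-s}\|v\|$. So at a clean time $t\in\mathcal I$ all $\kappa_t$ neighbors are decoys of the current phase, and $g_t=1-Y_t$. These decoys are strictly closer than all other windows, so the conclusion is stable.

*Kernels.* Add $\pm0.95h/\sqrt{k+1}$, with independent fair signs at the positions of a period. A clean window is at distance $0.95h$ from the decoys of its phase. Their total weight is thus stably at least $\phi(0.96)n/(2\Lambda)$.

Two clean windows of the same phase whose signs differ in at least a third of the $k+1$ places are at distance at least $1.9h/\sqrt3>1.09h$. They stably give each other weight zero. The $k+1$ products of corresponding signs are independent and fair, even when the windows overlap. By Hoeffding's inequality, the expected number of earlier clean windows that fail this separation is at most $2ne^{-(k+1)/18}$.

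Since $\Lambda=O(k)$ and $k\to\infty$, this expectation is $o(n/\Lambda)$. By Markov's inequality, at a clean time $t\in\mathcal I$ the decoys of the current phase carry at least $90\%$ of the weight, with probability tending to one.

*Matching relations.* There are $v_-\sim_jv_0\sim_jv_+$ with $v_-\not\sim_jv_+$. We may take $p\ge2/\epsilon$. Fix, independently of $j$, three values not taken by the base. For large $j$ they are unrelated to each other and to the base values, and at least two of them are unrelated to all of $v_-,v_0,v_+$. Use these two as the marker $x^\#$ and as a second symbol $x^\circ$.

Before forming the decoys, change the base to $x^\circ$ at phase $0$ and to $v_0$ at phase $1$. Then, at the positions of phase $1$ that were not overwritten, replace $v_0$ by $v_-$ or $v_+$ according to independent fair coins.

For $k\ge p$, a clean window matches no window that contains a marker. Because of $x^\circ$, it matches no window of another phase. It matches every decoy of its own phase. It matches an earlier clean window of its own phase with probability at most $2^{-\lfloor(k+1)/p\rfloor}$. Again the expected number of competing matches is $o(n/\Lambda)$, and the decoys carry at least $90\%$ of the weight with probability tending to one.

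*Conclusion.* In all three cases, for large $n$, the expected fraction of $t\in\mathcal I$ at which the stated conclusion fails is at most $3\epsilon$. Hence (3.1) holds with probability at least $1-6\epsilon$, stably in the first two cases. Where random signs or coins were used, some fixed choice of them does at least as well. This choice gives the required periodic observable. □

## 4 Local Averaging for Log Utility: Portfolio Selection

Let the $Y_t\in(0,\infty)^d$ be the return vectors of a stationary ergodic market with $\mathbf E|\log Y_0^{(j)}|<\infty$ for all $j$. There is no side information, so $U_t=Y_{t-k}^{t-1}$. An investor who starts with unit capital and uses the probability vectors $b_t$ as portfolios has wealth $S_n=\prod_{t\le n}(b_t,Y_t)$. Algoet and Cover [3] proved that every nonanticipating strategy satisfies

$$\limsup_{n\to\infty}\frac1n\log S_n\le W^*=\mathbf E\Big\{\max_b\mathbf E\{\log(b,Y_0)|\mathcal F_0\}\Big\}\quad\text{a.s.}\tag{4.1}$$

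The universal strategy of [13] divides the capital among all histogram experts. We use a single one. Let $b_t$ be a measurable maximizer of

$$\sum_{k<i<t}K_{ti}\log(b,Y_i),$$

and let $b_t$ be uniform if all weights vanish. In this section, order $k$ means that the market is Markov of order $k$.

**Theorem 6** *Under the conditions for consistency in Theorem 1(a) or 2(a),*

$$\lim_{n\to\infty}\frac1n\log S_n=W^*\quad\text{a.s.}$$

*In particular, the partitioning portfolio with slow deterministic tuning satisfying (2.2) and $\ell_n\le n$ is universal for all stationary ergodic markets with $\mathbf E|\log Y_0^{(j)}|<\infty$, $j=1,\dots,d$.*

**Proof.** Put $\tilde y=y/\max_jy^{(j)}$. For $0<\epsilon<1$ let $b^\epsilon=(1-\epsilon)b+\epsilon(1/d,\dots,1/d)$ and

$$u_b(y)=\log\big((b,\tilde y)+\epsilon\big),\qquad v_b(y)=\log(b^\epsilon,\tilde y).$$

These functions are bounded, and Lipschitz in $b$ uniformly in $y$. Write $\hat P_tf$ for the local average of the $f(Y_i)$, and $P_tf=\mathbf E\{f(Y_t)|\mathcal F_t\}$. Applying Lemma 3 to finite nets of portfolios shows that the Cesàro means of

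$$\Delta_t=\sup_b|\hat P_tu_b-P_tu_b|+\sup_b|\hat P_tv_b-P_tv_b|$$

tend to zero a.s. Applied to $f=1$, it shows that the times at which all weights vanish have density zero.

At every other time, the definition of $b_t$ gives

$$\hat P_tu_{b_t}\ge\hat P_t\log(b_t,\tilde y)\ge\sup_b\hat P_tv_b.$$

Let $w_t=\max_bP_t\log(b,\tilde y)$, which lies in $[-\log d,0]$. Since $v_b(y)\ge\log(b,\tilde y)+\log(1-\epsilon)$, we obtain

$$P_tu_{b_t}\ge w_t+\log(1-\epsilon)-\Delta_t.$$

The strong law for bounded martingale differences and the ergodic theorem now yield

$$\liminf_{n\to\infty}\frac1n\sum_{t=1}^nu_{b_t}(Y_t)\ge\mathbf Ew_0+\log(1-\epsilon)\quad\text{a.s.}$$

For every $b$,

$$\log(b,y)\ge u_b(y)+\log\max_jy^{(j)}-\log\Big(1+\frac{\epsilon}{\min_j\tilde y^{(j)}}\Big).$$

Moreover, $W^*=\mathbf Ew_0+\mathbf E\log\max_jY_0^{(j)}$. By the ergodic theorem,

$$\liminf_{n\to\infty}\frac1n\log S_n\ge W^*+\log(1-\epsilon)-\mathbf E\log\Big(1+\frac\epsilon{\min_j\tilde Y_0^{(j)}}\Big)\quad\text{a.s.}$$

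The last expectation tends to zero as $\epsilon\to0$, by dominated convergence. Together with (4.1), this proves the theorem. □
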